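\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithm,algorithmic}
\usepackage{cite}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\dis}{\operatorname{dis}}
\newcommand{\Reg}{\mathbf{Regret}_d^j(T)}
\allowdisplaybreaks

\begin{document}

\title{A Simple Proof of the Dynamic Regret Bound for Distributed Online
Multiple Frank-Wolfe Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we revisit the distributed online multiple Frank-Wolfe
algorithm of Zhang, Shi, Zhang and Yuan. They showed that, with $K_t$ inner
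iterations in round $t$, its dynamic regret is
$\mathcal{O}(1+H_T+\sum_{t=1}^T 1/K_t)$, where $T$ is the horizon and $H_T$
is the function variation. We give a short, self-contained proof of this
theorem. In place of the network average, the proof follows the largest
optimality gap among the agents. By convexity, communication cannot increase
this gap, so it obeys the centralized Frank-Wolfe recursion up to a gradient
error. That error is bounded within a single round by applying one elementary
lemma twice. No transition matrix and no consistency estimate across rounds is
needed. The algorithm, assumptions and step sizes are unchanged, and each
constant is at most the original one. Moreover, the bound holds when the worst
agent is chosen anew in every round, and $\{K_t\}$ need not be monotone.
\end{abstract}

\section{Introduction}
\IEEEPARstart{D}{istributed} online convex optimization studies a network of
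$n$ agents that act repeatedly before seeing their losses
\cite{yuan2026multi}. In round $t$, agent $i$ plays a point $x_{i,t}$ of a
compact convex set $X\subset\mathbb{R}^d$ and then gains access to a private
convex loss $f_{i,t}$. By exchanging messages with their neighbors, the agents
try to solve
\begin{equation}\label{eq:problem}
\min_{x_1,\ldots,x_T\in X}\ \sum_{t=1}^T F_t(x_t),
\qquad F_t=\sum_{i=1}^n f_{i,t}.
\end{equation}
Agent $j$ is judged by its dynamic regret \cite{zinkevich2003,besbes2015}
\begin{equation}\label{eq:regret}
\Reg=\sum_{t=1}^T\big[F_t(x_{j,t})-F_t(x_t^*)\big],
\end{equation}
where $x_t^*$ minimizes $F_t$ over $X$. The drift of the losses is measured by
the \emph{function variation}
\begin{equation}\label{eq:HT}
H_T=\sum_{t=1}^{T-1}h_t,\quad
h_t=\max_{i}\max_{x\in X}|f_{i,t+1}(x)-f_{i,t}(x)|.
\end{equation}

When projecting onto $X$ is costly, the Frank-Wolfe (FW) method
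\cite{frank1956,jaggi2013} is attractive, because it only minimizes linear
functions over $X$. Zhang \emph{et al.} \cite{zhang2023improved} proposed the
distributed online multiple Frank-Wolfe (DOMFW) algorithm, which takes $K_t$
such steps in round $t$. Their main theorem states that
\begin{equation}\label{eq:source}
\Reg\le E_1+E_2H_T+E_3\sum_{t=1}^T\frac1{K_t}
\end{equation}
with explicit constants, recalled in Theorem~\ref{thm:source} below. Our
purpose is to prove \eqref{eq:source}, constants included, by a simpler
argument.

\begin{table*}[t]
\renewcommand\arraystretch{1.3}
\centering
\caption{The structure of the closest Frank-Wolfe analyses.}
\label{tab:compare}
\begin{tabular}{c|c|c|c|c}
\hline
Reference & Setting & FW recursion applied to & Network estimates &
Transfer to the agents\\ \hline
Wai \emph{et al.} \cite{wai2017} & Distributed, offline & Network average &
Two inductions on the iteration & Needed\\ \hline
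Wan \emph{et al.} \cite{wan2023} & Centralized, online & The single iterate &
-- & --\\ \hline
Zhang \emph{et al.} \cite{zhang2023improved} & Distributed, online &
Network average & Expansions within and across rounds & Needed\\ \hline
\textbf{This work} & Distributed, online & Worst agent &
One summed inequality, within a round & Not needed\\ \hline
\end{tabular}
\end{table*}

\subsection{Related Work}
Hazan and Kale \cite{hazan2012} brought the FW method to online learning. For
a single learner with smooth losses, Kalhan \emph{et al.} \cite{kalhan2021}
bounded the dynamic regret with one or several FW steps per round. Wan
\emph{et al.} \cite{wan2023} sharpened this analysis. In both works the
optimality gap contracts in each round, up to the drift of the loss, and the
resulting inequalities are summed. We use the same outer summation.

For distributed offline problems, Wai \emph{et al.} \cite{wai2017} combined
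averaging, gradient tracking and FW steps. Their iteration, with a constant
step size, is the inner loop of DOMFW. They treated the network average as an
inexact FW iterate and controlled the errors through one-step contraction. The
online method was studied with one step per round in \cite{zhang2023dynamic}
and with several in \cite{zhang2023improved}, which contains the only earlier
proof of \eqref{eq:source} that we know. Table~\ref{tab:compare} compares the
arguments. Recently, Alghunaim \cite{alghunaim2026} analyzed unconstrained
gradient tracking on time-varying networks without unrolling the recursion.
That analysis also follows the average.

Three known ideas about networks are used below. The contraction factor of a
doubly stochastic matrix is due to Nedi\'c \emph{et al.} \cite{nedic2009}.
Bounding disagreement by the size of the inputs to an averaging recursion is
standard for gradient tracking; see, e.g., \cite{nedic2017}. Finally, the fact
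that averaging shrinks convex hulls, so that convex functions serve as
Lyapunov functions, is classical in consensus theory
\cite{moreau2005,touri2014}.

\subsection{Motivations and Challenges}
The regret \eqref{eq:regret} concerns the agents' own decisions, whereas the
distributed analyses above bound the loss at their average. One must then
estimate the distance from each played decision to the average and convert it
into loss. In \cite{zhang2023improved}, this is done by expanding the iterates
over all earlier rounds and inner steps, with products
$A_t^{K_t}\cdots A_s^{K_s}$ of weight matrices and a nondecreasing sequence
$\{K_t\}$. Two further expansions control the gradient estimates. Replacing
the expansions by the contraction argument of \cite{wai2017} would shorten the
computations, but would keep the detour through the average.

Avoiding the detour raises two questions.
\begin{itemize}
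\item The loss of a given agent can rise when it mixes its decision with those
of its neighbors. Which quantity should be contracted?
\item The gradient estimates restart in every round. Can their total error in
a round be bounded, independently of $K_t$, with no information about the
past?
\end{itemize}

\subsection{Contributions}
The answers make up the proof.

(i) We apply the FW recursion to $\max_i F_t(x_{i,t})-F_t(x_t^*)$. Mixing
cannot increase this quantity, and it dominates the instantaneous regret of
every agent. The consistency lemma across rounds
\cite[Lemma~1]{zhang2023improved}, the dynamics of the average decision and
the final transfer to the agents all drop out. This choice is the new step.

(ii) Within a round, the decisions and the gradient estimates follow the same
averaging recursion, and in both cases the inputs have bounded total size. One
lemma, applied twice, therefore bounds the tracking error.

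(iii) The result implies \eqref{eq:source} with the original constants. It
also allows the maximum over the agents inside the sum over time, as well as
arbitrary positive integers $K_t$. The proof relies on no lemma from the
literature: even the contraction factor is proved here.

\subsection{Organization and Notations}
Section II gives the assumptions and the algorithm. Section III proves the
regret bound, and Section IV concludes. The three lemmas are proved in the
appendices. Since the algorithm is unchanged, we refer to
\cite{zhang2023improved} for simulations.

\textbf{Notation}: We write $[K]=\{1,\ldots,K\}$. Given
$u_1,\ldots,u_n\in\mathbb{R}^d$, the bold letter $\bu$ denotes the
$n\times d$ matrix with these rows. The norm $\|\cdot\|$ is Euclidean for
vectors and Frobenius for matrices. The $n\times n$ matrix with all entries
equal to $1/n$ is $J$.

\section{Problem Formulation}
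\subsection{The Optimization Problem and Some Assumptions}
In round $t$, the agents communicate over a directed graph
$\mathcal{G}_t=([n],\mathcal{E}_t)$ with a nonnegative weight matrix $A_t$,
where $[A_t]_{ij}>0$ exactly when $(j,i)\in\mathcal{E}_t$ or $j=i$. The losses
are convex and continuously differentiable on $X$. We adopt the four
assumptions of \cite{zhang2023improved}, for all $i\in[n]$, $t\in[T]$ and
$x,z\in X$.

\begin{assumption}\label{as:net}
$\mathcal{G}_t$ is strongly connected, $A_t$ is doubly stochastic, and the
positive entries of $A_t$ exceed a fixed $\zeta>0$.
\end{assumption}
\begin{assumption}\label{as:diam}
$\|x-z\|\le M$.
\end{assumption}
\begin{assumption}\label{as:lip}
$|f_{i,t}(x)-f_{i,t}(z)|\le L_X\|x-z\|$.
\end{assumption}
\begin{assumption}\label{as:smooth}
The losses are $G_X$-smooth:
\[
f_{i,t}(x)\le f_{i,t}(z)+\langle\nabla f_{i,t}(z),x-z\rangle
+\frac{G_X}{2}\|x-z\|^2 .
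\]
\end{assumption}

\begin{remark}
As in \cite[Remark~1]{zhang2023improved}, we also use the last two assumptions
in their usual gradient form:\footnote{If $X$ has empty interior, gradients
are taken within its affine hull. This projects all gradients and their
estimates in Algorithm~\ref{alg} onto the directions of $X$ and changes no
linear minimizer. In the relative interior, the first bound follows from
difference quotients. The second holds there because $f_{i,t}$ and
$\frac{G_X}{2}\|\cdot\|^2-f_{i,t}$ are convex, so mollifications of $f_{i,t}$
have Hessians between $0$ and $G_XI$. Both bounds extend to $X$ by
continuity.}
\begin{equation}\label{eq:grad}
\begin{gathered}
\|\nabla f_{i,t}(x)\|\le L_X,\\
\|\nabla f_{i,t}(x)-\nabla f_{i,t}(z)\|\le G_X\|x-z\|.
\end{gathered}
\end{equation}
\end{remark}

\subsection{Algorithm DOMFW}
Algorithm~\ref{alg} is the method of \cite{zhang2023improved} with the step
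size of its main theorem. Our $z_{i,t}^k$ and $y_{i,t}^k$ are written there as
$\hat{x}_{i,t}^k$ and $\widehat\nabla f_{i,t}^k$. Setting
$y_{i,t}^0=g_{i,t}^0=0$ covers the first tracking step without a separate
case. Since $0<\alpha_t\le1$, all the points $x_{i,t}^k$ and $z_{i,t}^k$ lie
in $X$.

\begin{algorithm}[ht]
\renewcommand{\algorithmicrequire}{\textbf{Initialize:}}
\caption{DOMFW \cite{zhang2023improved}, run by all agents $i$ in parallel}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE $x_{i,1}\in X$, $\rho\ge1$, integers $K_t\ge1$, and
$\alpha_t=1/(\rho K_t)$.
\FOR{$t=1,\ldots,T$}
\STATE Play $x_{i,t}$. Set $x_{i,t}^1=x_{i,t}$ and $y_{i,t}^0=g_{i,t}^0=0$.
\FOR{$k=1,\ldots,K_t$}
\STATE $z_{i,t}^k=\sum_j[A_t]_{ij}\,x_{j,t}^k$
\STATE $g_{i,t}^k=\nabla f_{i,t}(z_{i,t}^k)$
\STATE $y_{i,t}^k=\sum_j[A_t]_{ij}\,(y_{j,t}^{k-1}+g_{j,t}^k-g_{j,t}^{k-1})$
\STATE $v_{i,t}^k\in\arg\min_{v\in X}\langle y_{i,t}^k,v\rangle$
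\STATE $x_{i,t}^{k+1}=z_{i,t}^k+\alpha_t(v_{i,t}^k-z_{i,t}^k)$
\ENDFOR
\STATE $x_{i,t+1}=x_{i,t}^{K_t+1}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{The Convergence Analysis}
\subsection{Preliminaries}
Set
\[
\tau=\frac{4n^2}{\zeta},\qquad \sigma=1-\frac1\tau,\qquad
q=\mathrm{e}^{-1/\rho}.
\]
The \emph{disagreement} of $\bu$ is the seminorm $\dis(\bu)=\|\bu-J\bu\|$. It
is at most $\|\bu\|$, and each row of $\bu$ lies within $\dis(\bu)$ of the mean
of the rows. The \emph{worst gap} and the \emph{tracking error} are
\begin{align}
\Delta_t^k&=\max_{i\in[n]}F_t(x_{i,t}^k)-F_t(x_t^*),\label{eq:gap}\\
e_t^k&=\max_{i\in[n]}\Big\|y_{i,t}^k-\frac1n\nabla F_t(z_{i,t}^k)\Big\|.
\label{eq:err}
\end{align}
Both are evaluated at the agents' own points. The key observation is Jensen's
inequality for the mixing step: for every $i$,
\begin{equation}\label{eq:jensen}
F_t(z_{i,t}^k)\le\sum_{j=1}^n[A_t]_{ij}F_t(x_{j,t}^k)
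\le F_t(x_t^*)+\Delta_t^k .
\end{equation}

\subsection{Main Convergence Results}
Each of the following lemmas concerns one round only.

\begin{lemma}(Averaging with inputs)\label{lem:avg}
Under Assumption~\ref{as:net}, let $\bu^k=A_t(\bu^{k-1}+\bw^k)$ for $k\in[K]$,
where $\dis(\bu^0)=0$ and $\sum_{k=1}^K\|\bw^k\|\le W$. Then
\[
\sum_{k=1}^K\dis(\bu^k)\le(\tau-1)W,\quad
\sum_{k=1}^K\|\bu^k-\bu^{k-1}\|\le2\tau W.
\]
\end{lemma}
\noindent{\em Proof:} See Appendix A.

\begin{lemma}(Tracking error)\label{lem:track}
Under Assumptions~\ref{as:net}--\ref{as:smooth}, every round of
Algorithm~\ref{alg} satisfies
\[
\sum_{k=1}^{K_t}e_t^k\le D:=\sqrt n\,\tau\,(L_X+4\tau G_XM).
\]
\end{lemma}
\noindent{\em Proof:} See Appendix B.

\begin{lemma}(Contraction of the worst gap)\label{lem:inner}
Under Assumptions~\ref{as:net}--\ref{as:smooth}, every round of
Algorithm~\ref{alg} satisfies
\[
\Delta_t^{K_t+1}\le q\,\Delta_t^1+C\alpha_t,\qquad
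C:=nMD+\frac{nG_XM^2}{2}.
\]
\end{lemma}
\noindent{\em Proof:} See Appendix C.

It remains to account for the change of the loss between rounds.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:net}--\ref{as:smooth}, for any $T\ge1$, $\rho\ge1$
and positive integers $K_1,\ldots,K_T$, Algorithm~\ref{alg} satisfies
\begin{multline}\label{eq:main}
\sum_{t=1}^T\max_{j\in[n]}\big[F_t(x_{j,t})-F_t(x_t^*)\big]\\
\le\frac{1}{1-q}\bigg(nL_XM+2nH_T+\frac C\rho\sum_{t=1}^T\frac1{K_t}\bigg).
\end{multline}
\end{theorem}
\noindent{\em Proof:}
The left-hand side is $R=\sum_{t=1}^T\Delta_t^1$. Replacing $F_t$ by $F_{t+1}$
changes each value on $X$, and hence also the minimum value, by at most
$nh_t$. As $x_{j,t+1}^1=x_{j,t}^{K_t+1}$, Lemma~\ref{lem:inner} gives, for
$t<T$,
\[
\Delta_{t+1}^1\le\Delta_t^{K_t+1}+2nh_t\le q\,\Delta_t^1+C\alpha_t+2nh_t .
\]
Sum these inequalities and add $\Delta_1^1\le nL_XM$. Since $\Delta_T^1\ge0$,
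\[
R\le nL_XM+qR+C\sum_{t=1}^T\alpha_t+2nH_T,
\]
which rearranges to \eqref{eq:main}.\hfill$\square$

The theorem of Zhang \emph{et al.} follows by comparing constants. Their
$\sigma_1$ and $\Gamma_1$ are our $\sigma$ and $\Gamma:=1/\sigma$, so that
$1/(1-\sigma_1)=\tau$.

\begin{theorem}(\cite[Theorem~1]{zhang2023improved})\label{thm:source}
Under Assumptions~\ref{as:net}--\ref{as:smooth}, let $T\ge2$ and $\rho\ge1$,
and let $\{K_t\}$ be nondecreasing with $K_t\ge2$. Then Algorithm~\ref{alg}
satisfies \eqref{eq:source} for every $j\in[n]$, where
$x_{avg,1}=\frac1n\sum_ix_{i,1}$ and
\begin{align*}
E_1&=\frac{nL_XM}{1-q}+\frac{n^2L_X\Gamma}{1-\sigma^{K_1}}
\sum_{i=1}^n\|x_{i,1}\|\\
&\quad+nL_X\sum_{i=1}^n\|x_{i,1}-x_{avg,1}\|,\\
E_2&=\frac{2n}{1-q},\\
E_3&=\frac{1}{\rho(1-q)}\Big(2MD_1+\frac{2MD_2}{\rho}
+\frac{nG_XM^2}{2}\Big)\\
&\quad+\frac{n^2L_XM}{\rho}
\Big(\frac{n\Gamma\tau}{\sigma(1-\sigma^{K_1})}+2\Big),\\
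D_1&=(2n\Gamma\tau+1)G_X\Big(nM+n\Gamma\tau\sum_{i=1}^n(\|x_{i,1}\|+M)\Big)\\
&\quad+n^2\Gamma\tau L_X,\\
D_2&=2n^2\Gamma\tau G_XM(n\Gamma\tau+3)+2nMG_X .
\end{align*}
\end{theorem}
\noindent{\em Proof:}
The left-hand side of \eqref{eq:main} is at least $\Reg$. On the right-hand
side, the constant term is the first summand of $E_1$, and the coefficient of
$H_T$ is $E_2$. Since $\Gamma\ge1$,
\[
2D_1\ge4n^3\tau^2G_XM+2n^2\tau L_X\ge nD .
\]
Hence $C\le2MD_1+nG_XM^2/2\le\rho(1-q)E_3$.\hfill$\square$

\subsection{Discussions}
The two schedules of \cite{zhang2023improved} yield the rates found there. Let
$\mathbf{N}_{LO}=\sum_{t=1}^TK_t$ be the number of linear minimizations per
agent.

\begin{corollary}\label{cor:rates}
In Theorem~\ref{thm:main}, fix $\varepsilon>0$ and take either
$K_t=\lceil\varepsilon t^\gamma\rceil+1$ with $0<\gamma<1$, or
$K_t=\lceil\varepsilon T^\gamma\rceil+1$ with $0<\gamma\le1$. Then
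\[
\Reg=\mathcal{O}(T^{1-\gamma}+H_T),\quad
\mathbf{N}_{LO}=\mathcal{O}(T^{1+\gamma}).
\]
In particular, the regret is $\mathcal{O}(1+H_T)$ if $T^{1-\gamma}\le1+H_T$.
\end{corollary}
\noindent{\em Proof:}
The sum $\sum_t1/K_t$ is at most $T^{1-\gamma}/(\varepsilon(1-\gamma))$ for the
first schedule and $T^{1-\gamma}/\varepsilon$ for the second. In both cases
$\sum_tK_t\le\varepsilon T^{1+\gamma}+2T$.\hfill$\square$

\begin{remark}(Constants)
Unlike $E_1$ and $E_3$, the constants in \eqref{eq:main} depend neither on the
initial points nor on $K_1$. The term $G_XM^2\tau^2/(\rho(1-q))$ carries the
factor $4n^{3/2}$ in \eqref{eq:main}, against at least $4n^3$ in $E_3$.
\end{remark}

\begin{remark}(Faster switching)
The proof never takes powers of $A_t$. It therefore remains valid if the
weight matrix changes at every inner iteration, provided each matrix satisfies
Assumption~\ref{as:net}.
\end{remark}

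\section{Conclusions}
We have reproved the dynamic regret bound of Algorithm DOMFW in a slightly
stronger form. Convexity makes the worst optimality gap monotone under
communication, so the centralized FW argument applies to the agents directly.
The rate of mixing then enters only through the total tracking error of one
round, which is bounded because the step sizes of a round sum to at most one.

\appendices
\section{Proof of Lemma \ref{lem:avg}}
Write $A=A_t$. We need the known inequalities
\begin{equation}\label{eq:mix}
\|A\bu\|\le\|\bu\|,\qquad \dis(A\bu)\le\sigma\dis(\bu)
\end{equation}
from \cite{nedic2009}, which are proved below for completeness. Let
$S=\sum_{k=1}^K\dis(\bu^k)$. Since $\dis(\bu^0)=0$, we have
$\sum_{k=1}^K\dis(\bu^{k-1})\le S$. Summing
$\dis(\bu^k)\le\sigma(\dis(\bu^{k-1})+\|\bw^k\|)$ thus gives
$S\le\sigma(S+W)$, that is, $S\le(\tau-1)W$. Next, $AJ=J$ implies
\[
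\bu^k-\bu^{k-1}=(A-I)(\bu^{k-1}-J\bu^{k-1})+A\bw^k .
\]
This has norm at most $2\dis(\bu^{k-1})+\|\bw^k\|$, so the second sum is at
most $2S+W\le2\tau W$.

\emph{Proof of \eqref{eq:mix}.} For $p\in\mathbb{R}^n$ and $r=Ap$, double
stochasticity gives
\begin{equation}\label{eq:energy}
\|p\|^2-\|r\|^2=\sum_{i,j}A_{ij}(p_j-r_i)^2\ge0 .
\end{equation}
Applied to each column of $\bu$, this is the first inequality. Now let
$p\neq0$ have zero sum, and put $\delta=\max_ip_i-\min_ip_i$, so that
$\|p\|^2\le n\delta^2$. Choose a simple directed path $i_0,\ldots,i_m$ in
$\mathcal{G}_t$ from a smallest entry of $p$ to a largest one. Then
\[
\delta=\sum_{l=1}^m\big[(p_{i_l}-r_{i_l})-(p_{i_{l-1}}-r_{i_l})\big].
\]
These $2m\le2n$ differences occur in distinct terms of \eqref{eq:energy}, each
with weight at least $\zeta$. By the Cauchy--Schwarz inequality,
$\delta^2\le(2n/\zeta)(\|p\|^2-\|r\|^2)$. Therefore
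\[
\|Ap\|^2\le\Big(1-\frac{\zeta}{2n^2}\Big)\|p\|^2\le\sigma^2\|p\|^2 .
\]
Apply this to the columns of $\bu-J\bu$ and use $AJ=JA$.\hfill$\square$

\section{Proof of Lemma \ref{lem:track}}
We drop the index $t$. All sums over $k$ run through $[K]$.

\emph{Decisions.} Let every row of $\bz^0$ be one fixed point of $X$. Then
$\bz^k=A(\bz^{k-1}+\bw^k)$ with $\bw^k=\bx^k-\bz^{k-1}$. The rows of $\bw^1$
have norm at most $M$. For $k\ge2$, the rows of $\bw^k$ are
$\alpha(v_i^{k-1}-z_i^{k-1})$ and have norm at most $\alpha M$. As
$\alpha K\le1$, Lemma~\ref{lem:avg} applies with $W=2\sqrt nM$:
\begin{align}
\sum_k\dis(\bz^k)&\le2(\tau-1)\sqrt nM,\label{eq:zdis}\\
\sum_k\|\bz^k-\bz^{k-1}\|&\le4\tau\sqrt nM.\label{eq:zpath}
\end{align}

\emph{Gradient estimates.} Here $\by^k=A(\by^{k-1}+\bg^k-\bg^{k-1})$ and
$\by^0=\bg^0=0$. By \eqref{eq:grad}, $\|\bg^1\|\le\sqrt nL_X$, and
$\|\bg^k-\bg^{k-1}\|\le G_X\|\bz^k-\bz^{k-1}\|$ for $k\ge2$. So
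\eqref{eq:zpath} and Lemma~\ref{lem:avg} give
\begin{equation}\label{eq:ydis}
\sum_k\dis(\by^k)\le(\tau-1)\sqrt n\,(L_X+4\tau G_XM).
\end{equation}

Since $JA=J$, induction on $k$ shows that $J\by^k=J\bg^k$. The mean of the
rows of $\by^k$ is thus $\frac1n\sum_j\nabla f_j(z_j^k)$. This vector lies
within $\dis(\by^k)$ of $y_i^k$, and within
$G_X\max_j\|z_j^k-z_i^k\|\le2G_X\dis(\bz^k)$ of $\frac1n\nabla F(z_i^k)$.
Hence $e^k\le\dis(\by^k)+2G_X\dis(\bz^k)$. By \eqref{eq:zdis} and
\eqref{eq:ydis},
\[
\sum_ke^k\le\sqrt n\,\big[(\tau-1)L_X+4(\tau^2-1)G_XM\big]\le D,
\]
as claimed.\hfill$\square$

\section{Proof of Lemma \ref{lem:inner}}
We again drop $t$. Fix $i$ and $k$, and write $z,y,v$ for $z_i^k,y_i^k,v_i^k$.
The choice of $v$ gives $\langle y,v-x^*\rangle\le0$. Together with the
convexity of $F$, this yields
\begin{align*}
&\langle\nabla F(z),v-z\rangle\\
&\quad\le\langle\nabla F(z),x^*-z\rangle+\langle\nabla F(z)-ny,v-x^*\rangle\\
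&\quad\le F(x^*)-F(z)+nMe^k .
\end{align*}
Since $F$ is $nG_X$-smooth and $x_i^{k+1}=z+\alpha(v-z)$,
\begin{align*}
F(x_i^{k+1})-F(x^*)&\le(1-\alpha)\big[F(z)-F(x^*)\big]\\
&\quad+\alpha nMe^k+\tfrac12\alpha^2nG_XM^2 .
\end{align*}
By \eqref{eq:jensen}, the bracket is at most $\Delta^k$. Maximizing over $i$,
we obtain
\[
\Delta^{k+1}\le(1-\alpha)\Delta^k+\alpha nMe^k+\tfrac12\alpha^2nG_XM^2 .
\]
Iterating, and bounding the powers of $1-\alpha$ on the error terms by one,
gives
\[
\Delta^{K+1}\le(1-\alpha)^K\Delta^1+\alpha nM\sum_{k=1}^Ke^k
+\tfrac12K\alpha^2nG_XM^2 .
\]
The claim follows from $(1-\alpha)^K\le\mathrm{e}^{-\alpha K}=q$,
Lemma~\ref{lem:track} and $K\alpha\le1$.\hfill$\square$

\end{document}
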